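\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\lk}{lk}
\DeclareMathOperator{\Sq}{Sq}
\DeclareMathOperator{\rect}{rect}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}{Question}

\title{Locked compact sets in $\R^n$ and the minimum width for linear separability with general activation functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Zhou and Zhou proved that finitely many disjoint compact sets in $\R^n$ can be made linearly separable by a deep neural network (DNN) of width $n+1$ with Leaky-ReLU, ELU, or SELU activation. The known proofs that width $n$ is insufficient require a monotone activation, and non-monotone activations can undo the Hopf link. For every $n\ge7$ we construct two disjoint compact sets in $\R^n$ that no DNN of width $n$ makes linearly separable, even if each neuron has its own arbitrary continuous activation.

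We also extend the upper bound $n+1$ to every continuous, piecewise $C^2$, non-affine activation. For all these activations, including GELU, SiLU, sine and nonlinear polynomials, the minimum width for linear separability is therefore exactly $n+1$ when $n\ge7$. For uniform approximation of scalar functions we obtain the same exact value for all $n\ge3$.
\end{abstract}

\section{Introduction}

A network whose hidden layers are no wider than its input has to rearrange the data inside the original space, so its power is a matter of topology. We study three questions of this kind.

\begin{question}\label{q1}
Can any two disjoint compact subsets of $\R^n$ be moved to opposite sides of a hyperplane by a finite composition of homeomorphisms of $\R^n$ and maps $x\mapsto(\sigma_1(x_1),\dots,\sigma_n(x_n))$ with continuous $\sigma_i$?
\end{question}

\begin{question}\label{q2}
Given an activation function, what is the least width at which deep neural networks (DNNs) can make every finite family of disjoint compact sets in $\R^n$ linearly separable?
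\end{question}

\begin{question}\label{q3}
What is the least width when the labels vary continuously, that is, when every continuous real function on a compact subset of $\R^n$ is to be uniformly approximated?
\end{question}

Yang, Zhou and Zhou \cite[Theorem 4.9]{YZZ} showed that the answer to Question \ref{q2} is at most $n+1$ for Leaky-ReLU, ELU and SELU. Ren and Lim \cite{RL} showed that width $n$ is not enough for monotone activations, because these preserve linking numbers up to sign. They also observed that the fold $t\mapsto|t|$ separates the Hopf link inside $\R^3$, and that GELU and SiLU can fold as well. This suggests that a well-chosen activation might always save the extra neuron.

We prove that no continuous activation does. Our main result, Theorem \ref{thm:main}, has two parts. First, width $n+1$ suffices for every continuous, piecewise $C^2$, non-affine activation. Second, for $n\ge7$ there is a single pair of compact sets that defeats all networks of width $n$, whatever their depth and their continuous activations. In these dimensions the answer to Question \ref{q1} is no, and the answer to Question \ref{q2} is exactly $n+1$. Theorem \ref{thm:approx} gives the answer $n+1$ to Question \ref{q3} for all $n\ge3$.

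Some restriction on the dimension is necessary, since Question \ref{q1} has a positive answer in the plane (Example \ref{ex:plane}). For non-monotone activations we do not settle Question \ref{q2} when $3\le n\le6$, except for GELU, SiLU and similar functions when $n=4$ (Example \ref{ex:rp2}). Nor do we settle Question \ref{q3} for them when $n=2$.

Section \ref{sec:prelim} fixes notation and defines locked sets. Section \ref{sec:top} proves that they cannot be separated and constructs them. Section \ref{sec:dnn} reviews the known width bounds, proves the results on networks, and ends with two examples.

\section{Preliminaries and Notation}\label{sec:prelim}

All maps in this paper are continuous.

\subsection{Degrees and linking numbers}

Here and in Section \ref{sec:top} we assume $n\ge2$. Singular homology has coefficients in $R=\Z/2$, except in the proof of Theorem \ref{thm:function}, where $R=\Z/4$. We refer to \cite{Hatcher,MS} for duality, Steenrod squares and characteristic classes. Let $*$ be the south pole of $S^{n-1}\subset\R^{n-1}\times\R$, and let $W\subset\R^n\times\R^n$ be a compact set disjoint from the diagonal. Its elements are the pairs of points that have to be told apart.

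\begin{definition}[Degree and support]
The \textbf{degree} of $\phi:W\to S^{n-1}$ on $\omega\in H_{n-1}(W)$ is $\deg_\omega\phi=\phi_*\omega\in H_{n-1}(S^{n-1})=R$. The \textbf{support} $\supp\phi$ is the closure of $\{\phi\ne*\}$. If $A\times B\subset W$, $\alpha\in H_i(A)$ and $\beta\in H_{n-1-i}(B)$, we write $\phi(\alpha,\beta)=\deg_{\alpha\times\beta}\phi$.
\end{definition}

\begin{definition}[Gauss map]
A map $F:\R^n\to\R^n$ \textbf{respects} $W$ if $F(a)\ne F(b)$ for all $(a,b)\in W$. Its \textbf{Gauss map} is then
\[
\gamma_F:W\to S^{n-1},\qquad \gamma_F(a,b)=\frac{F(a)-F(b)}{|F(a)-F(b)|}.
\]
The \textbf{linking number} of $\alpha$ and $\beta$ is $\lk(\alpha,\beta)=\gamma_{\mathrm{id}}(\alpha,\beta)$.
\end{definition}

\begin{definition}[Locked set]
The set $W$ is \textbf{locked} if there is $\omega\in H_{n-1}(W;\Z/2)$ with the following properties.
\begin{itemize}
\item[(L1)] $\deg_\omega\gamma_{\mathrm{id}}=1$.
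\item[(L2)] If $\phi,\psi:W\to S^{n-1}$ both have degree $1$ on $\omega$, and $\supp\phi\subset U\times V$ with $U,V\subset\R^n$ open, then $\supp\psi$ meets $U\times V$.
\end{itemize}
\end{definition}

The product of the two circles of a Hopf link satisfies (L1). It does not satisfy (L2), because a map of degree one from a torus to $S^2$ can have arbitrarily small support.

We write $\Sq_k:H_i\to H_{i-k}$ for the mod $2$ homology operation dual to the Steenrod square $\Sq^k$. These operations are natural, obey the Cartan formula for cross products, and satisfy $\Sq_1\Sq_1=0$. For a closed manifold $M$, the class $\Sq_k[M]$ is Poincar\'e dual to the Wu class $v_k$, where $v_1=w_1$ and $v_2=w_2+w_1^2$.

\subsection{Networks and activation functions}

\begin{definition}[Network and width]
A map $\R^d\to\R^d$ is \textbf{coordinatewise} if it has the form $x\mapsto(\sigma_1(x_1),\dots,\sigma_d(x_d))$ with continuous $\sigma_i:\R\to\R$. A \textbf{DNN} is a composition
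\[
\Phi=T_L\circ\Sigma_{L-1}\circ T_{L-1}\circ\dots\circ\Sigma_1\circ T_1
\]
of affine maps $T_l:\R^{d_{l-1}}\to\R^{d_l}$ and coordinatewise maps $\Sigma_l$. It is a \textbf{width-$w$ DNN} if $d_1,\dots,d_{L-1}\le w$. The activations may differ from neuron to neuron. If they all equal $\sigma$, we call $\Phi$ a \textbf{$\sigma$-DNN}.
\end{definition}

\begin{definition}[Regular activation]\label{def:regular}
A continuous function $\sigma:\R\to\R$ is \textbf{regular} if either
\begin{itemize}
\item[(a)] it is $C^2$ and non-affine on some open interval, or
\item[(b)] it has two different finite one-sided derivatives at some point.
\end{itemize}
\end{definition}

Every continuous, piecewise $C^2$, non-affine function is regular. Examples are ReLU, Leaky-ReLU, ELU, SELU, GELU, SiLU, the sigmoid, $\tanh$, $\sin$, $|t|$, and polynomials of degree at least two.

\begin{definition}[Linear separability]
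A map $\Phi:\R^n\to\R^d$ makes $K_1,\dots,K_m$ \textbf{linearly separable} if there is a linear functional $\ell$ such that the sets $\ell(\Phi(K_i))$ lie in mutually disjoint intervals.
\end{definition}

\section{Locked Compact Sets and Coordinatewise Maps}\label{sec:top}

We first show that the Gauss degree of a locked set survives every coordinatewise map, and then construct locked sets. Following the Gauss degree one coordinate at a time is the method of Ren and Lim \cite{RL}. For monotone activations they use a straight-line homotopy. In general there is no such homotopy, and we split the degree into local contributions instead.

The next lemma, a relative of the mountain-climbing problem \cite{Whittaker}, is all that we need to know about the activation. For $\Gamma\subset\R^2$, let $\rect\Gamma$ be the product of the two coordinate projections of $\Gamma$.

\begin{lemma}\label{lem:rect}
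Let $\sigma:\R\to\R$ be continuous, and let $C,C'$ be components of $\Omega=\{(s,t):\sigma(s)>\sigma(t)\}$. If $C$ meets $\rect C'$ and $C'$ meets $\rect C$, then $C=C'$.
\end{lemma}

\begin{proof}
Take $p\in C\cap\rect C'$ and $p'\in C'\cap\rect C$. The components are open and path-connected. So there is a path $\Gamma$ in $C$ starting at $p$ with $p'\in\rect\Gamma$, and a path $\Gamma'$ in $C'$ starting at $p'$ with $p\in\rect\Gamma'$. Write $\rect\Gamma=I\times J$ and $\rect\Gamma'=I'\times J'$.

By symmetry assume $\max_I\sigma\ge\max_{I'}\sigma$. The first coordinate of $p$ lies in $I'$. By the intermediate value theorem, we may therefore replace $\Gamma$ by an initial subpath for which $\max_I\sigma=\max_{I'}\sigma$. The two rectangles still intersect, since both contain $p$. From now on we use only these two facts, which are symmetric in the two paths. So we may also assume $\min_{J'}\sigma\le\min_J\sigma$.

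Let $s^*$ maximize $\sigma$ on $I$, and let $t^*$ minimize $\sigma$ on $J'$. As both paths lie in $\Omega$, we have $\sigma<\sigma(s^*)$ on $J\cup J'$ and $\sigma>\sigma(t^*)$ on $I\cup I'$. Hence the segments $\{s^*\}\times(J\cup J')$ and $(I\cup I')\times\{t^*\}$ lie in $\Omega$. The first meets $\Gamma$, the second meets $\Gamma'$, and they meet each other at $(s^*,t^*)$. Thus $C=C'$.
\end{proof}

With Lemma \ref{lem:rect} we can treat the action of a single neuron.

\begin{lemma}\label{lem:neuron}
Let $W$ be locked by the class $\omega$. Let $F=(F',h):\R^n\to\R^{n-1}\times\R$ and $G=(F',\sigma\circ h)$, where $\sigma$ is continuous. Suppose that $G$, and hence $F$, respects $W$. If $\deg_\omega\gamma_F=1$, then $\deg_\omega\gamma_G=1$.
\end{lemma}

\begin{proof}
For $(a,b)\in W$ put
\[
u=F'(a)-F'(b),\qquad r_0=h(a)-h(b),\qquad r_1=\sigma(h(a))-\sigma(h(b)).
\]
We have $r_1\ne0$ wherever $u=0$. By compactness there is $\epsilon>0$ such that $r_1$, and hence $r_0$, has no zero on $N=\{|u|\le\epsilon\}\subset W$. For a subset $E$ that is open and closed in $N$, define a continuous map $\phi_E:W\to S^{n-1}$ by
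\[
\phi_E=\Bigl(\frac{u}{|u|}\sin\frac{\pi|u|}{\epsilon},\ \cos\frac{\pi|u|}{\epsilon}\Bigr)\ \text{ on }E,\qquad \phi_E=*\ \text{ on }W\setminus E,
\]
where the first expression is the north pole at $u=0$. Its support lies in $E$. Put $d(E)=\deg_\omega\phi_E$. If $E$ and $E'$ are disjoint, then $(\phi_E,\phi_{E'})$ takes values in $S^{n-1}\vee S^{n-1}$, and $\phi_{E\cup E'}$ is its composition with the map identifying the two spheres. So $d(E\cup E')=d(E)+d(E')$.

Let $r:W\to\R$ have no zero on $N$. The maps $(u,r)/|(u,r)|$ and $\phi_{N\cap\{r>0\}}$ agree where $u=0$. Elsewhere their first components are, respectively, a positive and a nonnegative multiple of $u$. They are thus never antipodal, and so they are homotopic. Replacing $r$ by $-r$ composes the first map with a reflection, which does not change its degree mod $2$. Therefore
\begin{equation}\label{eq:degrees}
\deg_\omega\gamma_F=d(N\cap\{r_0>0\}),\qquad
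\deg_\omega\gamma_G=d(N\cap\{r_1>0\})=d(N\cap\{r_1<0\}).
\end{equation}

For each component $C$ of $\{(s,t):\sigma(s)\ne\sigma(t)\}$, let $N_C=N\cap(h\times h)^{-1}(C)$. These pieces are open in the compact set $N$ and partition it. So they are closed, and only finitely many are nonempty. Both $r_0$ and $r_1$ have constant sign on each piece. By the first formula in \eqref{eq:degrees}, some piece has $d(N_C)=1$.

Suppose that also $d(N_{C'})=1$, and that $r_1$ has the same sign on $N_{C'}$ as on $N_C$. The set $(h\times h)^{-1}(\rect C)$ is an open product $U\times V$ containing $N_C$. By (L2) it meets $N_{C'}$, so $C'$ meets $\rect C$. In the same way $C$ meets $\rect C'$. Lemma \ref{lem:rect}, applied to $\sigma$ or to $-\sigma$, gives $C=C'$.

Hence one of $N\cap\{r_1>0\}$ and $N\cap\{r_1<0\}$ contains exactly one piece of degree $1$. The second formula in \eqref{eq:degrees} gives $\deg_\omega\gamma_G=1$.
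\end{proof}

Iterating Lemma \ref{lem:neuron} gives an obstruction that does not depend on the number of layers.

\begin{theorem}\label{thm:obstruction}
Let $W$ be locked, and let $G$ be a finite composition of homeomorphisms and coordinatewise maps of $\R^n$. There is no linear functional $\ell$ with $\ell(G(a))>\ell(G(b))$ for all $(a,b)\in W$.
\end{theorem}

\begin{proof}
Suppose there is. Using permutations of coordinates, write $G$ as a composition of homeomorphisms and maps $(x',t)\mapsto(x',\sigma(t))$. Since $G$ respects $W$, so does every initial part of this composition.

The Gauss degree on $\omega$ is initially $1$, by (L1). By Lemma \ref{lem:neuron}, it remains $1$ after a factor of the second kind. If $H$ is a homeomorphism, then $H\times H$ is a self-homeomorphism of the complement of the diagonal. That space is homotopy equivalent to $S^{n-1}$, so $H\times H$ acts trivially on its group $H_{n-1}=\Z/2$, and the degree again remains $1$. Thus $\deg_\omega\gamma_G=1$. But $\gamma_G$ takes values in the open hemisphere $\{\ell>0\}$ and so has degree $0$.
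\end{proof}

It remains to find locked sets. To verify (L2) we must produce cycles inside $U$ and $V$, and Poincar\'e duality supplies them. Let $\iota$ be the generator of $H^{n-1}(S^{n-1})$.

\begin{lemma}\label{lem:locate}
Let $T$ be a closed $R$-oriented submanifold of $\R^n$ with $T\times B\subset W$, and let $\beta\in H_j(B)$. Let $\phi:W\to S^{n-1}$ have support in an open product $U\times V$. Let $\xi=\phi^*\iota/\beta\in H^{n-1-j}(T)$ be the slant product, so that $\langle\xi,\alpha\rangle=\pm\phi(\alpha,\beta)$. Then the Poincar\'e dual of $\xi$ is represented by a cycle in $T\cap U$. The same holds with the two factors exchanged and $V$ in place of $U$.
\end{lemma}

\begin{proof}
The first projection $E$ of $\supp\phi$ is a compact subset of $U$. Since $\phi$ is constant on $(T\setminus E)\times B$, the class $\xi$ vanishes on $T\setminus E$. It therefore comes from $H^*(T,T\setminus E)$, and by excision from a compactly supported class on $T\cap U$. Poincar\'e duality commutes with the inclusion of $T\cap U$ in $T$.
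\end{proof}

This is useful only when $\xi\ne0$. So we need a mechanism by which a nonzero degree on one class forces a nonzero degree on another. We use the classical compatibility of Steenrod squares with linking, which goes back to Thom's work on embeddings \cite{Thom}.

\begin{lemma}\label{lem:sq}
Let $\phi:A\times B\to S^{n-1}$ and $k\in\{1,2\}$. For mod $2$ classes $\alpha\in H_i(A)$ and $\beta\in H_j(B)$ with $i+j=n-1+k$, we have $\phi(\Sq_k\alpha,\beta)=\phi(\alpha,\Sq_k\beta)$.
\end{lemma}

\begin{proof}
Since $H_{n-1+k}(S^{n-1})=0$, naturality gives $\phi_*\Sq_k(\alpha\times\beta)=0$. For $k=1$ the Cartan formula turns this into the claim. For $k=2$ there is one further term, $\phi(\Sq_1\alpha,\Sq_1\beta)$. By the case $k=1$ it equals $\phi(\Sq_1\Sq_1\alpha,\beta)=0$.
\end{proof}

We can now prove the main topological result. Together with Theorem \ref{thm:obstruction}, it answers Question \ref{q1} for $n\ge7$.

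\begin{theorem}\label{thm:pair}
For every $n\ge7$ there are disjoint compact sets $A,B\subset\R^n$ such that $A\times B$ is locked.
\end{theorem}

\begin{proof}
The sets are assembled from families of Hopf links. Let $M\subset\R^n$ be a closed submanifold, and identify a tubular neighborhood of $M$ with a Euclidean vector bundle $E_1\oplus\R\oplus E_2$ over $M$. The \emph{block} over $M$ consists of the two disjoint sphere bundles
\[
P=\{(e_1,t,0):|e_1|^2+t^2=1\},\qquad Q=\{(0,t,e_2):(t-1)^2+|e_2|^2=1\}.
\]
Their stable tangent bundles are pulled back from $TM\oplus E_1$ and $TM\oplus E_2$, and $Q$ contains the zero section $M$. Each fiber of $P$ bounds a flat \emph{fiber disc}, which meets $Q$ transversally and only at the center of the disc. The same holds with $P$ and $Q$ exchanged. We color the parts of $A$ red and the parts of $B$ blue.

\medskip\noindent\emph{Step 1: blocks over circles and $2$-spheres.}
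For each $4\le i\le n-3$ and $k\in\{1,2\}$, put $j=n-1+k-i$. Choose bundles $E_1,E_2$ over $S^k$ of ranks $i-k$ and $j-k$, both with $w_k\ne0$. This is possible because both ranks are at least $2$. The bundle $E_1\oplus\R\oplus E_2$ has rank $n-k\ge5$ and $w_k=0$, so it is trivial. It therefore defines a block over a standard $S^k\subset\R^n$.

Place these blocks in disjoint balls. In the block $(i,k)$, color the $i$-manifold $P$ red and the $j$-manifold $Q$ blue. Add one red fiber disc of $P$ and one blue fiber disc of $Q$, over different points of $S^k$. On both $P$ and $Q$ the Wu class $v_k$ is the pullback of the generator of $H^k(S^k)$, so it is dual to a fiber. The other Wu class $v_{3-k}$ vanishes.

\medskip\noindent\emph{Step 2: two further blocks.}
Consider the block $(n-3,1)$. Let $Y$ be its blue manifold, which has dimension $3$, and let $D$ be its red disc. Let $Z\cong S^{n-4}$ be the concentric sphere of radius $1/2$ in $D$. Then $\lk([Z],[Y])=1$. Discard the part of $D$ inside $Z$, leaving a red annulus between $Z$ and $\partial D$.

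The normal bundle of $Z$ is trivial of rank $4$, with the radial direction of $D$ as one summand. The normal bundle of $Y$ is the sum of the pullback of $E_1$ and the radial direction of its own fiber discs. Here $E_1$ is the M\"obius line bundle plus $\R^{n-5}$, and $n-5\ge2$. So for both $M=Z$ and $M=Y$ the normal bundle has the form
\[
E_M\oplus\R\oplus\R^2,\qquad \operatorname{rank}E_M\ge1,
\]
with the radial direction as the last axis of $\R^2$. Choose thin, disjoint tubular neighborhoods of $Z$ and $Y$. Of the objects built so far, the first meets only the annulus, and the second meets only $Y$ and the blue disc attached to $Y$. We choose them so that the annulus and this disc run along the last axis.

Form the blocks over $Z$ and $Y$ in these neighborhoods. Their $Q$-manifolds are
\[
T_A=Z\times S^2\ \text{(colored red)},\qquad T_B=Y\times S^2\ \text{(colored blue)}.
\]
Add one red fiber disc of $T_A$ and one blue fiber disc of $T_B$. Color the $P$-manifold over $Z$ blue and the $P$-manifold over $Y$ red. These two manifolds are connected and have dimension $n-3$. They are stably parallelizable, because $TM\oplus E_M$ is stably trivial. They miss the last axis, and hence the annulus and the disc attached to $Y$. Thus red and blue objects meet only at the centers of the discs.

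\medskip\noindent\emph{Step 3: connected sums.}
For $4\le i\le n-3$, join the red block manifolds of dimension $i$ by thin tubes to form their connected sum $A_i$. Define $B_j$, $4\le j\le n-3$, in the same way from the blue ones, and put $B_3=Y$. Every object has codimension at least $2$. By general position, the tubes can follow disjoint arcs that avoid all objects except at their ends, and whose ends lie only on the manifolds being joined. No new intersections arise.

\medskip\noindent\emph{Step 4: removing the intersections.}
Fix $j\ge4$. Choose an embedded arc in $B_j$ through the centers of all red discs that meet $B_j$, avoiding the boundaries of the blue discs. This is possible because those boundaries consist of at most one non-separating sphere of codimension $1$ and at most one sphere of codimension $2$. Over the arc, take a thin normal disc bundle of $B_j$ that the red discs meet in fibers. Delete the interiors of these fibers from the red discs, and add the normal sphere bundle over the arc as a red cylinder. Near the arc the only blue object is $B_j$, so the cylinder misses everything blue. Do the same along each $A_i$ with the colors exchanged. For thin enough bundles, the new red and blue cylinders are disjoint.

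Let $A$ be the union of the red objects and $B$ the union of the blue ones. These are disjoint compact sets. For $j\ge4$, the outer boundaries of the red discs that met $B_j$ are all homologous in $A$; call their class $a_j\in H_{n-1-j}(A)$. Put $a_3=[Z]=[\partial D]$. Define $b_i\in H_{n-1-i}(B)$ likewise from the blue discs that met $A_i$. In particular, the fibers $S^2$ of $T_A$ and $T_B$ represent $a_{n-3}$ and $b_{n-3}$.

\medskip\noindent\emph{Step 5: a chain of equal degrees.}
Let $(i,k)$ and $j$ be as in Step 1. The classes $v_1$ and $v_2$ of each of our connected sums are the sums of those of its summands. The only summands of $A_i$ and $B_j$ with $v_k\ne0$ are those from the block $(i,k)$. Hence
\begin{equation}\label{eq:sq}
\Sq_k[A_i]=a_j,\qquad \Sq_k[B_j]=b_i .
\end{equation}
By Lemma \ref{lem:sq}, every $\phi:A\times B\to S^{n-1}$ satisfies $\phi(a_j,[B_j])=\phi([A_i],b_i)$ for $j=n-i$ and for $j=n+1-i$. These equalities connect consecutive terms of the sequence $B_3,A_{n-3},B_4,A_{n-4},\dots,A_4,B_{n-3}$. Therefore
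\begin{equation}\label{eq:chain}
\phi([Z],[Y])=\phi([A_{n-3}],b_{n-3})=\phi(a_{n-3},[B_{n-3}]).
\end{equation}

\medskip\noindent\emph{Step 6: the locking property.}
Put $\omega=[Z]\times[Y]$. Property (L1) was noted in Step 2. Let $\phi,\psi,U,V$ be as in (L2). All three numbers in \eqref{eq:chain} equal $1$.

Apply Lemma \ref{lem:locate} to $T_A$ and $[B_{n-3}]$. The resulting class in $H^2(S^{n-4}\times S^2)$ is nonzero on the fiber $S^2$. Since $n-4\ge3$, its Poincar\'e dual is $[Z]$. So $[Z]$ is represented by a cycle $z$ in $T_A\cap U$.

Apply the lemma to $T_B$ and $[A_{n-3}]$. The resulting class in $H^2(Y\times S^2)$ is again nonzero on the fiber. Its dual is therefore $[Y]+y\times[S^2]$ for some $y\in H_1(Y)$, and is represented by a cycle $w$ in $T_B\cap V$. We have $\Sq_1(y\times[S^2])=0$. So \eqref{eq:sq} and Lemma \ref{lem:sq} give
\[
\psi([Z],y\times[S^2])=\psi(\Sq_1[A_{n-3}],y\times[S^2])=0 .
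\]
Thus $\psi$ has degree $\psi([Z],[Y])=1$ on the cycle $z\times w$, which lies in $U\times V$. It cannot be constant on that cycle, so $\supp\psi$ meets $U\times V$.
\end{proof}

When the labels vary continuously, the set of pairs to be told apart is no longer a product. We can then replace the chain of Steenrod squares by a relation between different levels of the label. This works from dimension three on.

\begin{theorem}\label{thm:function}
For every $n\ge3$ there are a closed ball $K\subset\R^n$ and a continuous function $f:K\to\R$ such that
$W=\{(a,b)\in K\times K: f(a)-f(b)\ge1\}$
is locked.
\end{theorem}

\begin{proof}
Put $p=\lfloor(n-1)/2\rfloor\ge1$ and $q=n-1-p$. We use coefficients in $R=\Z/4$ and call the elements $\pm1$ odd.

\medskip\noindent\emph{Step 1: two linked domains.}
Write $S^n=(S^p\times D^{q+1})\cup(D^{p+1}\times S^q)$. If $n$ is odd, then $q=p$, and we put $X=S^p\times D^{q+1}$. If $n$ is even, then $q=p+1$, and we identify $D^{p+1}$ with a hemisphere of $S^q$. Choose a smooth $g:D^{p+1}\to D^{p+1}$ that maps the interior into itself and, near the boundary, is the radial extension of a self-map of $S^p$ of degree $4$. Let $X$ be $S^p\times D^{q+1}$ together with a thin handle whose core is $\{(g(z),z):z\in D^{p+1}\}$, with corners rounded. Thus $X\simeq S^p$ for odd $n$, and $X\simeq S^p\cup_4D^{p+1}$ for even $n$.

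Let $Y$ be the complement in $S^n$ of $X$ and of an open outer collar of $X$. Deleting a point of this collar, we regard $X$ and $Y$ as disjoint compact domains in $\R^n$. Their boundaries are connected and parallel. By Alexander duality, $Y$ has the same integral homology as $X$. So $H_p$ and $H_q$ of both domains are isomorphic to $R$, and generators of complementary dimensions have odd linking number.

The hypersurface $\partial X$ contains two distinguished $p$-spheres. The first is $e_1=S^p\times\{\mathrm{pt}\}$, where for even $n$ the point is the center of the other hemisphere. It bounds a disc outside $X$. The second, $e_2$, is $\{\mathrm{pt}\}\times S^q$ for odd $n$ and the belt sphere of the handle for even $n$. It bounds a disc in $X$ crossing the $q$-cell of $X$ once. We use the same letters for parallel copies of these spheres. Then $x=[e_1]$ generates $H_p(X)$ and $y=[e_2]$ generates $H_p(Y)$.

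Choose generators $\hat x\in H_q(X)$ and $\hat y\in H_q(Y)$ as follows. For odd $n$, let $\hat x=x$ and $\hat y=y$. For even $n$, require $\delta\hat x=x$ and $\delta\hat y=y$, where $\delta$ is the Bockstein of $0\to\Z/4\to\Z/16\to\Z/4\to0$. Every $\phi:X\times Y\to S^{n-1}$ satisfies
\begin{equation}\label{eq:bock}
\phi(x,\hat y)=\pm\phi(\hat x,y).
\end{equation}
For even $n$ this follows from $\phi_*\delta(\hat x\times\hat y)=\delta\phi_*(\hat x\times\hat y)=0$ and the Leibniz rule. All properties used below are symmetric under exchanging $(X,e_1)$ with $(Y,e_2)$.

\medskip\noindent\emph{Step 2: the function.}
Let $C\subset X$ be a closed collar of $\partial X$. Let $X'\subset X\setminus C$ be the compact domain left after removing a larger collar. Since $C$ is connected and $n\ge2p+1$, there is a smoothly embedded $p$-sphere $\Lambda$ in the interior of $C$ that is homologous in $C$ to $2e_1+e_2$. Let $\nu$ be a thin open tubular neighborhood of $\Lambda$ inside $C$. Choose $f\ge2$ on $X$ with
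\[
f=2\text{ on }X',\qquad f\ge3\text{ on }C,\qquad f\le3\text{ on }X\setminus\nu,\qquad f=4\text{ on }\Lambda .
\]
Define $-f$ on $Y$ in the same way, with $e_1$ and $e_2$ exchanged. Then $f=3$ on $\partial X$ and $f=-3$ on $\partial Y$. Extend $f$ to a large ball $K$, with values in $[-3,3]$ outside $X\cup Y$. The set $W$ contains
\[
X\times Y,\qquad C\times X',\qquad \Lambda\times(K\setminus\nu),
\]
and the analogues of the last two for $Y$, with the factors reversed. Let $\omega$ be the reduction of $x\times\hat y$ mod $2$. Then (L1) holds. Let $\phi,\psi,U,V$ be as in (L2), so that $\phi(x,\hat y)$ is odd.

\medskip\noindent\emph{Step 3: a relation between degrees.}
Represent $\hat x$ by a cycle in $X'$. Since $[\Lambda]=2x$ in $H_p(X)$, we have $\lk(\Lambda,\hat y)=2$. Moreover $\lk(\Lambda,\hat x)=2\lk(e_1,\hat x)+\lk(e_2,\hat x)$ is odd. Hence $\lk(\Lambda,\hat y+2\hat x)=0$. By Alexander duality, linking with $\Lambda$ is an isomorphism $H_q(K\setminus\nu)\to R$. So $\hat y+2\hat x$ bounds in $K\setminus\nu$. Computing in the three products above, we obtain
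\[
0=\phi(\Lambda,\hat y)+2\phi(\Lambda,\hat x)=2\phi(x,\hat y)+2\phi(e_2,\hat x).
\]
Thus $\phi(e_2,\hat x)$ is odd.

\medskip\noindent\emph{Step 4: the locking property.}
Apply Lemma \ref{lem:locate} to $\partial X\times X'$ and $\hat x$. It gives a $q$-cycle $\zeta$ in $\partial X\cap U$ whose intersection number with $e_2$ in $\partial X$ is odd. The copy of $e_2$ in $Y$ bounds a disc that meets $\partial X$ transversally along $e_2$. So $\lk(\zeta,y)$ is odd, and $[\zeta]=\pm\hat x$ in $H_q(X)$. Thus $\hat x$ is represented in $X\cap U$. So is $x$, by the naturality of $\delta$ when $n$ is even.

By \eqref{eq:bock}, $\phi(\hat x,y)$ is also odd. The symmetric argument shows that $\hat y$ is represented in $Y\cap V$. Hence $\omega$ is represented by a cycle in $U\times V$. As $\deg_\omega\psi=1$, the support of $\psi$ meets $U\times V$.
\end{proof}

\section{Linear separability by DNNs with general activations}\label{sec:dnn}

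We first recall what is known about width, for input dimension $n$ and scalar output. Hanin and Sellke \cite{HS} proved that the minimum width for uniform approximation by ReLU networks is $n+1$. Yang, Zhou and Zhou \cite{YZZ25} carried the upper bound over to Leaky-ReLU, ELU, CELU, SELU and Softplus. Their separability theorem \cite{YZZ} rests on Hwang's approximation of diffeomorphisms \cite{Hwang}. For general activations, Kidger and Lyons \cite{KL} obtained width $n+2$, and $n+3$ for polynomials, under a weaker differentiability assumption than ours.

Johnson \cite{Johnson} proved the lower bound $n+1$ for activations that can be uniformly approximated by injective ones. The later lower bounds of Rochau, Chan and Gottschalk \cite{RCG}, Ren and Lim \cite{RL}, and Chu and Weinkove \cite{CW} all assume monotonicity. For arbitrary activations, the best previous bound that we know is $n$, due to Cai \cite{Cai}. Cai also showed that it is attained if the floor function is among the activations, so continuity is essential below. For approximation in $L^p$, width $\max\{n,2\}$ suffices for a large class of activations \cite{SKHP}.

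We use the following result for activations with a corner.

\begin{theorem}[Hanin and Sellke \cite{HS}]\label{thm:HS}
Every continuous function $[0,1]^n\to\R$ is a uniform limit of width-$(n+1)$ ReLU-DNNs.
\end{theorem}

The next lemma extends this to all regular activations. The ideas of carrying the input in $n$ neurons, and of extracting the identity and the square from a Taylor expansion, come from \cite{HS,KL}. Composing many maps close to the identity is standard in the control-theoretic approach \cite{TG}. The composition \eqref{eq:square} lets us square a function with no second auxiliary neuron.

\begin{lemma}\label{lem:upper}
Let $\sigma$ be regular and $n\ge1$. Every continuous $f:\R^n\to\R$ can be approximated uniformly on any compact set by width-$(n+1)$ $\sigma$-DNNs.
\end{lemma}

\begin{proof}
Let $\mathcal N_d$ be the closure, under locally uniform convergence, of the set of width-$d$ $\sigma$-DNNs $\R^d\to\R^d$. It contains the affine maps and is closed under composition. At some point $\sigma$ has a nonzero one-sided derivative. Rescaling on that side shows that functions $a\sigma(bt+c)+e$ approximate the identity on any compact interval. Consequently, applying a function from $\mathcal N_1$ to one coordinate and fixing the others gives an element of $\mathcal N_d$.

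\emph{Case (a) of Definition \ref{def:regular}.} Choose $t_0$ in the interval with $\sigma'(t_0)\sigma''(t_0)\ne0$, and put $c=2\sigma'(t_0)/\sigma''(t_0)$. As $\epsilon\to0$ from either side,
\[
q_\epsilon(y):=\frac{\sigma(t_0+c\epsilon y)-\sigma(t_0)}{c\epsilon\,\sigma'(t_0)}=y+\epsilon y^2+o(\epsilon)
\]
locally uniformly in $y$. We let $q_\epsilon$ act on the last coordinate of $(x,y)\in\R^n\times\R$, so that $q_\epsilon\in\mathcal N_{n+1}$. Put $\tau_g(x,y)=(x,y+g(x))$ and
\[
\mathcal V=\{g\in C(\R^n):\tau_{\lambda g}\in\mathcal N_{n+1}\text{ for all }\lambda\in\R\}.
\]
This is a closed linear subspace containing the affine functions. For $g\in\mathcal V$, the map
\begin{equation}\label{eq:square}
(\tau_{-g}\circ q_\epsilon\circ\tau_g)\circ(\tau_g\circ q_\epsilon\circ\tau_{-g})\circ q_{-2\epsilon}
\end{equation}
belongs to $\mathcal N_{n+1}$ and fixes $x$. Locally uniformly in $(x,y)$, it sends $y$ to
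\[
y+\epsilon\bigl[(y+g(x))^2+(y-g(x))^2-2y^2\bigr]+o(\epsilon)=y+2\epsilon g(x)^2+o(\epsilon).
\]
Given $\lambda\ne0$, take $\epsilon=\lambda/(2k)$ and iterate $k$ times. For large $k$, the iterates of a given compact set stay in a fixed compact set, and the errors add up to $k\cdot o(1/k)$. So the $k$-th iterate converges locally uniformly to $\tau_{\lambda g^2}$. Hence $g^2\in\mathcal V$, and by polarization $\mathcal V$ is an algebra. It contains all polynomials, so $\mathcal V=C(\R^n)$. Finally, $f(x)$ is the last coordinate of $\tau_f(x,0)$.

\emph{Case (b).} Rescale at the corner, and reflect if necessary. This shows that $\mathcal N_1$ contains a function $g$ with $g(t)=t$ for $t\ge0$ and $g(t)=\kappa t$ for $t<0$, where $-1\le\kappa<1$. Put $\theta=(1+\max\{\kappa,0\})/2<1$. For $M>0$, the map $t\mapsto g(t+M/2)-M/2$ fixes $[0,\infty)$ pointwise and sends $[-M,0]$ into $[-\theta M,0]$. Composing these maps for $M,\theta M,\theta^2M,\dots$ approximates ReLU uniformly on $[-M,\infty)$. So $\mathrm{ReLU}\in\mathcal N_1$, and Theorem \ref{thm:HS} applies after an affine change of the input.
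\end{proof}

In the other direction, Theorem \ref{thm:obstruction} passes to networks by a perturbation of the weights.

\begin{lemma}\label{lem:lower}
If $W\subset\R^n\times\R^n$ is locked, then no width-$n$ DNN $\Phi:\R^n\to\R$ satisfies $\Phi(a)>\Phi(b)$ for all $(a,b)\in W$.
\end{lemma}

\begin{proof}
Suppose $\Phi$ does. After adding neurons with zero weights, every hidden layer has exactly $n$ neurons. Since $W$ is compact and the activations are continuous, the strict inequality persists under small changes of the weights. So we may assume that $T_1,\dots,T_{L-1}$ are invertible. Then $\Phi=T_L\circ G$ with $G$ as in Theorem \ref{thm:obstruction}, and the linear part of $T_L$ contradicts that theorem.
\end{proof}

Combining the two lemmas with Theorem \ref{thm:pair} gives our main result. Its first part contains \cite[Theorem 4.9]{YZZ}, and its second part shows that no choice of continuous activations improves the bound.

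\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item Let $n\ge1$ and let $\sigma$ be regular. Any mutually disjoint compact sets $K_1,\dots,K_m\subset\R^n$ can be made linearly separable by a width-$(n+1)$ $\sigma$-DNN $\R^n\to\R^{n+1}$.
\item Let $n\ge7$. There are disjoint compact sets $A,B\subset\R^n$ that no width-$n$ DNN makes linearly separable, whatever its depth, its output dimension and its continuous activation functions.
\end{enumerate}
In particular, for $n\ge7$ and every regular $\sigma$, the minimum width for linear separability of compact datasets in $\R^n$ is exactly $n+1$.
\end{theorem}

\begin{proof}
(1) By the Tietze theorem there is a continuous $f:\R^n\to\R$ with $f=i$ on $K_i$. By Lemma \ref{lem:upper}, some width-$(n+1)$ $\sigma$-DNN maps each $K_i$ into $(i-\frac13,i+\frac13)$. Append $n$ zero coordinates to its output.

(2) Take $A$ and $B$ from Theorem \ref{thm:pair}. If a width-$n$ DNN $\Phi$ made them linearly separable, some linear functional $\ell$ would satisfy $\ell(\Phi(a))>\ell(\Phi(b))$ on $A\times B$. But $\ell\circ\Phi$ is a width-$n$ DNN, contrary to Lemma \ref{lem:lower}.
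\end{proof}

Using Theorem \ref{thm:function} in place of Theorem \ref{thm:pair} answers Question \ref{q3} for $n\ge3$.

\begin{theorem}\label{thm:approx}
For every $n\ge3$ there are a closed ball $K\subset\R^n$ and a continuous $f:K\to\R$ such that $\sup_K|\Phi-f|\ge1/2$ for every width-$n$ DNN $\Phi:\R^n\to\R$ with continuous activations. Consequently, for every regular $\sigma$, the minimum width at which $\sigma$-DNNs are dense in $C([0,1]^n,\R)$ is exactly $n+1$.
\end{theorem}

\begin{proof}
Take $K$, $f$ and $W$ from Theorem \ref{thm:function}. If $|\Phi-f|<1/2$ on $K$, then $\Phi(a)>\Phi(b)$ on $W$, contrary to Lemma \ref{lem:lower}. To pass to the cube, rescale $K$ into it and extend $f$. The upper bound is Lemma \ref{lem:upper}.
\end{proof}

We close with two examples in low dimensions. The first shows that Theorem \ref{thm:main}(2) fails in the plane. The second shows that, for several common non-monotone activations, its conclusion already holds in $\R^4$.

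\begin{example}\label{ex:plane}
Any mutually disjoint compact sets $K_1,\dots,K_m\subset\R^2$ can be made linearly separable by a width-$2$ DNN in which one neuron has activation $|t|$ and all others have Leaky-ReLU.
\end{example}

\begin{proof}
We use two known facts about width-$2$ Leaky-ReLU networks. They approximate any smooth diffeomorphism of $\R^2$ uniformly on compact sets \cite{Hwang,YZZ25}. They also make a compact dataset linearly separable if it is covered by finitely many disjoint smooth open discs, each carrying a single label \cite[Theorem 4.3]{YZZ}.

Enlarge the $K_i$ to disjoint compact domains with smooth boundary. By the smooth Schoenflies theorem and the disc theorem, a finite family of disjoint smooth circles is determined up to a diffeomorphism of the plane by its nesting pattern. So some diffeomorphism $H$ takes all boundary circles to round circles centered on the first axis. Each component of each domain becomes a round disc with finitely many round holes, symmetric about that axis. The fold $(x_1,x_2)\mapsto(x_1,|x_2|)$ maps it onto its upper half, which is a disc with corners. These upper halves are disjoint, so they lie in disjoint smooth open discs. The images of the components stay in these discs when $H$ is replaced by a close approximation. The two quoted facts complete the proof.
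\end{proof}

\begin{example}\label{ex:rp2}
Let $\sigma$ be continuous, strictly decreasing on $(-\infty,t_0]$ and strictly increasing on $[t_0,\infty)$, as are GELU, SiLU, $|t|$ and $t^2$. Regard $S^4$ as the unit sphere of traceless symmetric $3\times3$ matrices. The matrices with a double eigenvalue form two disjoint projective planes $A$ and $B$, the Veronese surfaces. Send them to $\R^4$ by stereographic projection. Then no width-$4$ $\sigma$-DNN makes $A$ and $B$ linearly separable. For the four activations listed, the minimum width in $\R^4$ is thus exactly $5$.
\end{example}

\begin{proof}
Moving the eigenvalues while keeping the eigenvectors deformation retracts $S^4\setminus A$ onto $B$. The classes $\Sq_1[A]$ and $\Sq_1[B]$ generate $H_1(A)$ and $H_1(B)$. So by Alexander duality $\omega=\Sq_1[A]\times[B]$ satisfies (L1) for $W=A\times B$. It suffices to prove the conclusion of Lemma \ref{lem:neuron} for this $\omega$ and $\sigma$, since the proofs of Theorem \ref{thm:obstruction} and Lemma \ref{lem:lower} then apply.

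In the notation of the proof of Lemma \ref{lem:neuron}, formula \eqref{eq:degrees} still holds, as it does not use (L2). On $N\cap\{r_1>0\}$ we have $h(a)\ne t_0$; split this set into two pieces by the sign of $h(a)-t_0$. Split $N\cap\{r_1<0\}$ by the sign of $h(b)-t_0$. The sign of $r_0$ is constant on each of the four pieces, so some piece has degree $1$.

Suppose both pieces of $N\cap\{r_1>0\}$ have degree $1$. By Lemma \ref{lem:locate}, the generator of $H_1(A)$ is then represented in each of the disjoint sets $\{h>t_0\}$ and $\{h<t_0\}$. This is impossible, because its self-intersection number is $1$. By Lemma \ref{lem:sq}, $\deg_\omega\phi=\phi([A],\Sq_1[B])$ for every $\phi$, so the same argument in $B$ applies to $N\cap\{r_1<0\}$. One of these two sets therefore contains exactly one piece of degree $1$, and \eqref{eq:degrees} gives $\deg_\omega\gamma_G=1$.
\end{proof}

\end{document}
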